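\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\mc}{\mathcal}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The effective sample size for quadratic density functionals\\ under $m$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the order of the minimax mean square error for the functionals $\int p_X^2$, $\int p_Xp_Y$, and $\int(p_X-p_Y)^2$, given $n$ terms of a stationary $m$-dependent sequence of pairs of $d$-vectors, uniformly in $1\le m\le n/4$. The marginal densities are bounded and have $L_2$-H\"older smoothness $\alpha\le1$. For fixed $m$, K\"allberg and Seleznjev obtained the same rate with and without the assumption that differences of observations have bounded densities. We show that this assumption changes the role of $m$. The risk has order $m/n+N^{-8\alpha/(4\alpha+d)}$, where $N=n/m$ without the assumption and $N=n/\sqrt m$ when the difference densities have a common bound. Their incomplete $U$-statistic, suitably tuned, attains both rates. We also determine the risk under intermediate small-ball conditions and, for the two-density functionals, when the pair has a longer dependence range $M<n$ than its components.
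\end{abstract}

\section{Introduction}
Suppose that we observe $n$ terms of a strictly stationary $m$-dependent sequence $\{(X_i,Y_i)\}$, where $X_1$ and $Y_1$ have densities $p_X$ and $p_Y$ on $R^d$. We ask how accurately one can estimate
\[
q_{2,0}:=\int p_X^2,\qquad q_{1,1}:=\int p_Xp_Y,\qquad D:=\int(p_X-p_Y)^2,
\]
as a function of both $n$ and $m$. The first functional determines the quadratic R\'enyi entropy, and the last is a common measure of divergence.

K\"allberg and Seleznjev (2013), cited below as KS, estimate these functionals by counting $\ep$-close pairs. For fixed $m$ and smoothness $\alpha$, they reach mean square error $O(n^{-1}+n^{-8\alpha/(4\alpha+d)})$ in two ways. Their Theorem~1 counts all pairs and needs a condition, called $\mc A_2$, that differences of observations have bounded densities. Their Theorem~3 omits pairs that are close in time and needs no such condition. It therefore appears that $\mc A_2$ is of no use to a well-chosen estimator.

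We show that, for bounded densities of low smoothness, a uniform version of $\mc A_2$ is worth a factor of order $\sqrt m$ in sample size, until the parametric error $m/n$ takes over. Without it, no estimator improves in order on keeping one observation in $m+1$. With it, the effective sample size in the nonparametric term is $n/\sqrt m$, and no estimator does better. We then allow the pair to have a longer range $M<n$ than each sequence separately, and find the risk for all $n$, $m$, and $M$.

For independent observations, the optimal rates go back to Bickel and Ritov (1988) and Birg\'e and Massart (1995); see also Laurent (1996) and Gin\'e and Nickl (2008). These lower bounds apply to any model containing the independent one, but do not reflect the range of dependence. Under dependence, K\"allberg et al.\ (2013) prove limit theorems for close-pair counts with fixed $m$, and Chesneau et al.\ (2013) study wavelet estimators. Tsyawo (2026) develops limit theory for $U$-statistics with clustered and $m$-dependent data. We know of no earlier lower bound for these functionals that gives the dependence on $m$ under $\mc A_2$, or on $n-M$.

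Our proofs borrow several known devices. Random-sign perturbations are classical (Ingster, 1987). We form stationary blocks by a sliding minimum, as in Schleimer et al.\ (2003); compare Example~2(ii) of KS. To spread out differences we use a property of inversion in finite fields known from cryptography (Nyberg, 1994). The coupling of the two sequences uses the matching polynomial of Heilmann and Lieb (1972), in the spirit of Shearer (1985), together with moment matching by Gauss quadrature (see, e.g., Wu and Yang, 2020). Confounding a random mean with a covariance also underlies lower bounds of Park and Jung (2026) for covariance estimation on dependency graphs.

We use the following notation. A sequence is $m$-dependent if, for each $t$, its terms up to time $t$ are independent of its terms after time $t+m$. The norm and inner product of $L_2(R^d)$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. The closed Euclidean ball $B_\ep(z)$ has volume $|B_\ep|$, and $I(\cdot)$ is an indicator. As in KS, $H_2^{(\alpha)}(K)$ is the set of $p\in L_2(R^d)$ with $\|p(\cdot-h)-p\|\le K|h|^\alpha$ for $|h|\le1$.

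Section~2 states the results, Section~3 discusses their limits, and Section~4 gives the proofs.

\section{Results}
Fix $d\ge1$, $0<\alpha\le1$, $0\le\gamma\le d$, and $K\ge1$. Positive constants $c,C$, and those implied by $\asymp$, depend only on these four numbers. For integers $1\le m\le M$, let $\mc P_\gamma(m,M)$ be the set of laws satisfying the following conditions.
\begin{enumerate}
\item[$\mc B_1$] The sequence $\{(X_i,Y_i)\}$ is strictly stationary and $M$-dependent, and each of $\{X_i\}$ and $\{Y_i\}$ is $m$-dependent.
\item[$\mc B_2$] If $\Delta$ is $X_i-X_j$ or $Y_i-Y_j$ with $i\ne j$, or $X_i-Y_j$ with any $i,j$, then
\[
P(\Delta\in B_\ep(z))\le K\ep^\gamma,\qquad z\in R^d,\ \ep>0.
\]
\item[$\mc B_3$] The densities $p_X$ and $p_Y$ belong to $H_2^{(\alpha)}(K)$ and are bounded by $K$.
\end{enumerate}
For $M=m$, condition $\mc B_1$ is condition $\mc A_1$ of KS. For $\gamma=0$, condition $\mc B_2$ is void. For $\gamma=d$, it says that all differences have densities bounded by $K/|B_1|$. This is $\mc A_2$, imposed on both sequences and with a common bound. The minimax risk for a functional $\Phi$ is
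\[
R_n(\Phi;m,M):=\inf_{\hat\Phi}\ \sup_{\mc P_\gamma(m,M)}\Ex(\hat\Phi-\Phi)^2,
\]
where the infimum is over all estimators based on $(X_i,Y_i)$, $1\le i\le n$.

\subsection{A common dependence range}
Let $\mc I:=\{(i,j):1\le i,j\le n,\ |i-j|>2m\}$. The incomplete $U$-statistic of KS with gap $2m$ is
\[
\Qt^*_{1,1,n}:=\frac1{|\mc I|\,|B_\ep|}\sum_{(i,j)\in\mc I}I(|X_i-Y_j|\le\ep).
\]
Using the $X$-sample twice gives $\Qt^*_{2,0,n}$, and using the $Y$-sample twice gives $\Qt^*_{0,2,n}$. The estimator of $D$ is $\Qt^*_{2,0,n}-2\Qt^*_{1,1,n}+\Qt^*_{0,2,n}$.

\begin{theorem}\label{th1}
Let $1\le m\le n/4$ and $\Phi\in\{q_{2,0},q_{1,1},D\}$. Then
\[
R_n(\Phi;m,m)\asymp\frac mn+\Big(\frac{\sqrt m}{n}\Big)^{\frac{8\alpha}{4\alpha+d}}+\Big(\frac mn\Big)^{\frac{8\alpha}{4\alpha+d-\gamma}}.
\]
The estimators above attain this order with
\begin{equation}\label{eps}
\ep=\max\Big\{(\sqrt m/n)^{2/(4\alpha+d)},\ (m/n)^{2/(4\alpha+d-\gamma)}\Big\}.
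\end{equation}
\end{theorem}

\noindent\textbf{Remark 1.} (i) For $\gamma=0$ the second term can be dropped, and for $\gamma=d$ the third. This gives the effective sample sizes $n/m$ and $n/\sqrt m$. For $\alpha<d/4$, fixed $m$, and large $n$, the best uniform constants in front of $n^{-8\alpha/(4\alpha+d)}$ thus have orders $m^{8\alpha/(4\alpha+d)}$ and $m^{4\alpha/(4\alpha+d)}$, respectively.\smallskip

\noindent(ii) If $m\asymp n^a$ with $0\le a<1$, the risk has the parametric order $m/n$ exactly when $4\alpha\ge\max\{(1-a)d,\ d-\gamma\}$. So the classical threshold $d/4$ stays in place when $\gamma=0$, and falls to $(1-a)d/4$ when $\gamma=d$.\smallskip

\noindent(iii) Suppose that $\gamma=d$ and that any two distinct observations also have a \emph{joint} density bounded by $K$. The proof shows that the same estimators, with $\ep=n^{-2/(4\alpha+d)}$, then have risk at most $C(m/n+n^{-8\alpha/(4\alpha+d)})$. The factor $\sqrt m$ is the price of controlling only the differences.\medskip

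\noindent\textbf{Example 1.} Let $\alpha=d/8$ and $m\asymp n^{1/4}$. The minimax risk has order $n^{-1/2}$ for $\gamma=0$ and $n^{-7/12}$ for $\gamma=d$. Under the assumption in Remark~1(iii) it is $O(n^{-2/3})$, as for independent data.

\subsection{A longer range between the two sequences}
Now let $M\ge m$ and $r:=n-M$. When $r$ is small, only pairs $(X_i,Y_j)$ from opposite ends of the record are known to be independent.

\begin{theorem}\label{th2}
Let $1\le m\le M<n$ and $\Phi\in\{q_{1,1},D\}$. Then
\begin{align*}
R_n(\Phi;m,M)\asymp\frac mn&+\min\Big\{\Big(\frac1n\Big)^{\frac{4\alpha}{2\alpha+d}},\ \Big(\frac{\sqrt m}{r}\Big)^{\frac{8\alpha}{4\alpha+d}}\Big\}\\
&+\min\Big\{\Big(\frac mn\Big)^{\frac{4\alpha}{2\alpha+d-\gamma}},\ \Big(\frac mr\Big)^{\frac{8\alpha}{4\alpha+d-\gamma}}\Big\}.
\end{align*}
\end{theorem}

\noindent\textbf{Remark 2.} The two ranges act very differently. Raising $M$ from $m\le n/4$ to $n/2$ does not change the order of the risk. For fixed $m$ and any $\gamma$, the order is
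\[
n^{-1}+\min\{n^{-4\alpha/(2\alpha+d)},\ r^{-8\alpha/(4\alpha+d)}\}.
\]
The two exponents are those of Theorems~2 and~3 of KS, and each is sharp in its own range of $M$.\medskip

\noindent\textbf{Example 2.} Let $d=3$, $\alpha=1$, and $m=1$. The risk has order $n^{-1}$ for $r\ge n^{7/8}$, although the fraction of pairs known to be independent may be only of order $n^{-1/4}$. It has order $r^{-8/7}$ for $n^{7/10}\le r\le n^{7/8}$, and $n^{-4/5}$ for smaller $r$.

\section{Concluding remarks and further research}
The exponent of $m$ in Theorem~\ref{th1} has a simple explanation. One coincidence between two independent stretches of length $m$ can bring about $m^2$ others, if values repeat within the stretches. Condition $\mc A_2$ makes such repetitions rare. It still allows both stretches to run through the same $m$ distinct small cells, so that one coincidence brings about $m$ others. The lower bound realizes this in a stationary sequence whose differences have bounded densities.

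Our statements are uniform over a class, and the least favorable laws change with $n$. We assume bounded marginal densities, whereas KS need only $L_3$. The lower bounds extend to any larger class, but we do not claim the upper bounds there. The estimators use $\alpha$, $\gamma$, $m$, and $M$. Adaptation to these parameters and exact constants are left open.

\section{Proofs}
Put $s:=\alpha/d$, $\beta:=\gamma/d$, and
\[
\tau(k):=k+mk^{1-\beta},\qquad k\ge1.
\]
The function $\tau$ is increasing, $\tau(k)\ge m$, and $\tau(ak)\le a\tau(k)$ for $a\ge1$. Partition $R^d$ into half-open lattice cubes of volume $1/k$, and let $\Pi_k$ be the orthogonal projection onto functions constant on these cubes.

\begin{lemma}\label{hist}
Assume $\mc B_1$--$\mc B_3$. Let $H$ be the histogram density of $u$ consecutive $X_i$ on this partition. Then, for $f\in L_2(R^d)$,
\[
\|p_X-\Pi_kp_X\|^2\le Ck^{-2s},\quad
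\Ex\ip{H-\Pi_kp_X}{f}^2\le\frac{Cm}{u}\|f\|^2,\quad
\Ex\|H-\Pi_kp_X\|^2\le\frac{C\tau(k)}{u}.
\]
The same holds for $\{Y_i\}$.
\end{lemma}
\noindent{\it Proof.} The first quantity equals $\frac k2\sum_Q\int_Q\int_Q(p_X(x)-p_X(y))^2dx\,dy$, summed over the cubes. This is at most $\frac k2\int_{|h|_\infty\le k^{-1/d}}\|p_X(\cdot-h)-p_X\|^2dh\le Ck^{-2s}$. Next, $\ip Hf$ is the mean of $u$ variables $\Pi_kf(X_i)$, which are $m$-dependent and have variance at most $K\|f\|^2$. The third quantity is at most
\[
\frac k{u^2}\sum_{|i-j|\le m}P(X_i,X_j\text{ lie in one cube})\le\frac ku(1+Cmk^{-\beta}),
\]
by $\mc B_2$.\qed\medskip

The next lemma is the usual method of two fuzzy hypotheses (Tsybakov, 2009, Ch.~2).

\begin{lemma}\label{test}
Let $S_0,S_1\subset R$ be at distance at least $\delta$. For $a=0,1$, let prior $a$ give mass at least $0.99$ to laws in $\mc P_\gamma(m,M)$ with $\Phi\in S_a$. If the two mixture laws of the sample are within total variation distance $1/2$, then $R_n(\Phi;m,M)\ge0.06\,\delta^2$.
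\end{lemma}
\noindent{\it Proof.} The test that picks the set nearer to $\hat\Phi$ has error probabilities with sum at least $1/2$. Hence $P(|\hat\Phi-\Phi|\ge\delta/2)\ge0.24$ for some law in the class.\qed

\begin{lemma}\label{groups}
For positive integers $J,g$, there are an integer $\ell$ with $Jg\le\ell^d\le2^{d+1}Jg$ and disjoint $g$-element sets $G_1,\dots,G_J\subset\{0,\dots,\ell-1\}^d$ with the following property. Each nonzero $z\in\mathbb Z^d$ equals $x-x'$ for at most $4(g-1)$ pairs $(x,x')\in\bigcup_jG_j\times G_j$.
\end{lemma}
\noindent{\it Proof.} Take a prime $\nu$ with $Jg<\nu\le2Jg$, and let $\ell:=\lceil\nu^{1/d}\rceil$. Identify the grid with $\{0,\dots,\ell^d-1\}$ through base-$\ell$ digits, and put
\[
G_j:=\{a^{-1}\bmod\nu:\ (j-1)g<a\le jg\}.
\]
The vector $z$ determines the integer difference $\zeta=x-x'$. For distinct $x,x'\in G_j$ we have $(x')^{-1}-x^{-1}\equiv y\pmod\nu$ with $0<|y|<g$, so $\zeta\equiv yx'(x'+\zeta)$. For each of the $2(g-1)$ values of $y$, this congruence has at most two solutions $x'$.\qed

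\begin{lemma}\label{signs}
Consider a countable graph with edge set $E$ and degrees at most $2L$. Let $|\omega|L\le1/32$, and let $|\vartheta_v|\le1/2$ for every vertex $v$. For a finite vertex set $T$ and $\sigma\in\{-1,1\}^T$, put
\[
\Xi_T(\sigma):=\sum_\mu\ \prod_{uv\in\mu}\omega\sigma_u\sigma_v\prod_{v\in T\setminus V(\mu)}(1+\vartheta_v\sigma_v),
\]
where $\mu$ runs over all matchings inside $T$, including the empty one, and $V(\mu)$ is the set covered by $\mu$. Then the functions $2^{-|T|}\Xi_T$ are the marginals of a probability law $\mathsf P[E,\omega,\vartheta]$. Under this law, vertex sets that are disjoint and joined by no edge carry independent signs, and
\begin{equation}\label{mom}
\Ex\prod_{v\in T}\sigma_v=\sum_\mu\omega^{|\mu|}\prod_{v\in T\setminus V(\mu)}\vartheta_v.
\end{equation}
\end{lemma}
\noindent{\it Proof.} We have $\Xi_\emptyset=1$ and, for $v\in T$,
\[
\Xi_T=(1+\vartheta_v\sigma_v)\Xi_{T-v}+\sum_{u\in T:\,uv\in E}\omega\sigma_u\sigma_v\,\Xi_{T-u-v}.
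\]
By induction, $\Xi_T\ge(\frac12-8L|\omega|)\Xi_{T-v}\ge\frac14\Xi_{T-v}>0$. Averaging over $\sigma_v$ gives $\Xi_{T-v}$, so Kolmogorov's theorem applies. Independence holds because $\Xi_T$ factorizes over components. Finally, the left side of \eqref{mom} is the coefficient of $\prod_{v\in T}\sigma_v$ in $\Xi_T$.\qed\medskip

\noindent\textbf{The least favorable sequences.}
Fix a compactly supported Lipschitz density $p_0\le1/2$ that equals $1/2$ on $[0,1]^d$. Fix also a nonzero Lipschitz function $\psi$ supported in $[0,1]^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $b:=\lfloor m/3\rfloor+1$, so that $m/3<b\le m$ and $3b-3\le m$. Given a real $k\ge1$, put
\[
(g,J):=\begin{cases}(b,\ \lceil k/b\rceil)&\text{if }k^\beta>m\quad\text{(case I)},\\ (\lceil k^\beta\rceil,\ \lceil k^{1-\beta}\rceil)&\text{if }k^\beta\le m\quad\text{(case II)}.\end{cases}
\]
In both cases
\begin{equation}\label{design}
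Jg\le4k,\qquad mJ\ge\tau(k)/2.
\end{equation}
Take $\ell$ and $G_1,\dots,G_J$ from Lemma~\ref{groups}. Call $\ell^{-1}(z+[0,1]^d)$ the cell of the grid point $z$. The cells of one $G_j$ have total $p_0$-mass $\rho:=g\ell^{-d}/2$, and $c/J\le\rho\le1/(2J)$. Let $p_*\le1$ be the density $p_0$ conditioned on avoiding the cells of $\bigcup_jG_j$.

The parameters are $\theta,\eta\in[-\frac12,\frac12]^J$, an integer $L\ge1$, and $0\le\omega\le1/(32L)$. We define $(X_t,Y_t)$, $t\in\mathbb Z$, in four steps.
\begin{enumerate}
\item[1)] {\it Blocks.} Let $U_i$, $i\in\mathbb Z$, be independent and uniform on $(0,1)$. Let $\kappa(t)$ be the index of the smallest of $U_t,\dots,U_{t+b-1}$, and put $\mc S:=\kappa(\mathbb Z)$.
\item[2)] {\it Labels and lists.} Independently of each other and of $U$, the elements $v\in\mathbb Z\times\{X,Y\}$ receive labels $A_v\in\{0,\dots,J\}$, with $P(A_v=j)=\rho$ for $j\ge1$. If $A_v=j\ge1$, then $v$ also receives a list $z_v(0),\dots,z_v(b-1)$ sampled uniformly from $G_j$, without replacement in case~I and with replacement in case~II.
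\item[3)] {\it Signs.} The vertices are the elements of $\mc S\times\{X,Y\}$. Join $(i,X)$ to $(i',Y)$ if they have the same label $j\ge1$, if $|i-i'|\le M-b+1$, and if at most $L$ vertices with label $j$ have their index between $i$ and $i'$, inclusive. The resulting edge set $E$ has degrees at most $2L$. For a vertex with label $j\ge1$, let $\vartheta_v$ be $\theta_j$ or $\eta_j$ according as its type is $X$ or $Y$. For label $0$, let $\vartheta_v:=0$. Given $(U,A)$, and independently of the lists, draw $\sigma$ from $\mathsf P[E,\omega,\vartheta]$.
\item[4)] {\it Observations.} Given all of the above, the observations are independent. For $X_t$, let $v:=(\kappa(t),X)$. If $A_v=0$, then $X_t$ has density $p_*$. Otherwise it has density $\ell^d(1+\sigma_v\psi(\ell x-z))$ on the cell of $z:=z_v(\kappa(t)-t)$. Define $Y_t$ likewise from $(\kappa(t),Y)$.
\end{enumerate}
Since $\Ex(\sigma_v\mid U,A)=\vartheta_v$, we have
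\[
p_X(x)=p_0(x)+\tfrac12\sum_j\theta_j\sum_{z\in G_j}\psi(\ell x-z),
\]
and similarly for $p_Y$ with $\eta$. With $\lambda:=\rho\|\psi\|^2/2\asymp1/J$, it follows that
\begin{equation}\label{func}
q_{2,0}=\|p_0\|^2+\lambda\sum_j\theta_j^2,\quad q_{1,1}=\|p_0\|^2+\lambda\sum_j\theta_j\eta_j,\quad D=\lambda\sum_j(\theta_j-\eta_j)^2.
\end{equation}
The map $\kappa$ is nondecreasing, and $\kappa(t+1)\ne\kappa(t)$ exactly when the smallest of $U_t,\dots,U_{t+b}$ is the first or the last. Comparing long-run frequencies gives
\begin{equation}\label{dens}
P(i\in\mc S)=2/(b+1)\le6/m.
\end{equation}
Let $V$ be the set of vertices with index in $[1,n+b-1]$. Then $\Ex|V|\le Cn/m$. The sample is generated from $(U,A,\sigma_V)$ by a rule free of the parameters, and the law of $(U,A)$ is also free of them. So total variation distances between sample laws are bounded by those for $(U,A,\sigma_V)$.

\begin{lemma}\label{adm}
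There is $K_0=K_0(d,\alpha,\gamma)$ such that the constructed sequence satisfies $\mc B_1$--$\mc B_3$ with $K=K_0$ whenever
\begin{equation}\label{size}
J^{-1}\sum_j\theta_j^2\le k^{-2s}\quad\text{and}\quad J^{-1}\sum_j\eta_j^2\le k^{-2s}.
\end{equation}
\end{lemma}
\noindent{\it Proof.} $\mc B_1$. The construction commutes with shifts, so the sequence is stationary. No edge joins two vertices of type $X$. Their labels, lists, and signs can therefore be regarded as an i.i.d.\ family indexed by $\mathbb Z$ and independent of $U$. Apart from its own noise, $X_t$ uses this family and $U$ only at $t,\dots,t+b-1$. Hence $\{X_t\}$, and likewise $\{Y_t\}$, is $(b-1)$-dependent.

The pairs at times $t\le0$ use vertices with index at most $b-1$, and those at times $t>M$ use vertices with index at least $M+1$. No edge joins these two sets, so the two collections of observations are independent given $(U,A)$. Whether $i\in\mc S$ is determined by $U_{i-b+1},\dots,U_{i+b-1}$, and an edge is determined by the vertices and labels between its ends. Thus the first conditional law depends only on labels with index at most $b-1$ and on $U_i$, $i\le2b-2$. The second depends only on labels with index at least $M+1$ and on $U_i$, $i\ge M-b+2$. As $M\ge3b-3$, these families are independent, and $M$-dependence follows.

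$\mc B_2$. The law of two distinct observations is at most four times their law with $\psi$ replaced by $0$, so consider the latter, given $U$. If they use different vertices, they are independent with density $p_0$. If they use the same vertex, split the law of their difference into three parts.

The part from label $0$ has density at most $1$. In the part from distinct cells, each ordered pair $(z,z')$ in a common $G_j$ has probability at most $\rho/(g(g-1))$. Given this pair, the difference has density at most $\ell^d$, which vanishes at $x$ unless $|\ell x-(z-z')|_\infty<1$. This leaves at most $2^d$ values of $z-z'$. By Lemma~\ref{groups}, this part has density at most
\[
2^d\cdot4(g-1)\cdot\frac{\rho\,\ell^d}{g(g-1)}=2^{d+1}.
\]
The part from equal cells occurs only in case~II. It has mass at most $1/g\le k^{-\beta}$ and conditional density at most $\ell^d\le Ck$. Altogether, a ball of radius $\ep$ has probability at most
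\[
C\min\{1,\ep^d\}+Ck^{-\beta}\min\{1,k\ep^d\}\le C\ep^\gamma.
\]

$\mc B_3$. Clearly $p_X\le1$. For $f:=p_X-p_0$ we have $\|f\|^2=\lambda\sum_j\theta_j^2\le Ck^{-2s}$ and $\|\nabla f\|\le C\ell\|f\|$. Hence $\|f(\cdot-h)-f\|\le Ck^{-s}\min\{1,\ell|h|\}\le C|h|^\alpha$. The same applies to $p_Y$.\qed\medskip

Multiplying all observations by $a\ge1$ multiplies the density bound, the smoothness constant, and the small-ball constant by $a^{-d}$, $a^{-d/2-\alpha}$, and $a^{-\gamma}$. It multiplies the functionals by $a^{-d}$. Since $\mc B_2$ is void for $\gamma=0$, it suffices to prove the lower bounds for $K=K_0$.\bigskip

\noindent{\it Proof of Theorem \ref{th1}. Upper bound.} We treat $\Qt^*_{1,1,n}$ without using $\mc B_2$ for the differences $X_i-Y_j$. The argument then applies with $Y=X$, and so covers all three functionals. Let $\ep\le1$ and $k:=\ep^{-d}$. As in KS, the bias is, up to sign, the average over $h\in B_\ep(0)$ of $\frac12\ip{p_X(\cdot-h)-p_X}{p_Y(\cdot-h)-p_Y}$. Its absolute value is at most $K^2\ep^{2\alpha}/2$.

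Write $\xi_{ij}:=I(|X_i-Y_j|\le\ep)$ and consider $(i,j),(i',j')\in\mc I$. Two of these four indices form a \emph{couple} if they are within distance $m$. Since the gap exceeds $2m$, no index belongs to two couples, and the couples and the remaining single indices carry mutually independent observations. With no couple, the covariance of $\xi_{ij}$ and $\xi_{i'j'}$ vanishes. There are at most $Cmn^3$ terms with one couple, and for each of them $\Ex\xi_{ij}\xi_{i'j'}\le K^2|B_\ep|^2$. They contribute at most $Cm/n$ to the variance.

It remains to treat two couples. Each couple lies in one of the at most $2n/m$ windows $(am,(a+2)m]$, $0\le a<n/m$. Take two independent copies of the configuration of $4m$ points $\{X_t,Y_t:1\le t\le2m\}$, and let $W$ count the $\ep$-close pairs with one point from each copy. For a given ordered pair of windows, the terms $\Ex\xi_{ij}\xi_{i'j'}$ equal distinct terms in the expansion of $\Ex W^2$. Their total contribution to the variance is thus at most $Ck^2(mn)^{-2}\Ex W^2$.

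Let $N_Q$ and $N'_Q$ count the points of the two copies in the cube $Q$ of side $\ep$, and put $\Gamma_{QQ'}:=\Ex N_QN_{Q'}$. Then $W\le\sum_{z\in\{-1,0,1\}^d}\sum_QN_QN'_{Q+\ep z}$. By the Cauchy--Schwarz inequality,
\[
\Ex W^2\le9^d\sum_{Q,Q'}\Gamma_{QQ'}^2.
\]
The matrix $\Gamma$ is nonnegative definite with nonnegative entries. Its row sums, and hence its operator norm, are at most $16Km^2/k$. By Lemma~\ref{hist} and $\tau(k)\ge m$, its trace is at most $Cm\tau(k)/k$. So $\Ex W^2\le Cm^3\tau(k)/k^2$, and
\begin{equation}\label{mse}
\Ex(\Qt^*_{1,1,n}-q_{1,1})^2\le C\Big(\frac mn+\ep^{4\alpha}+\frac{m}{n^2\ep^d}+\frac{m^2}{n^2\ep^{d-\gamma}}\Big).
\end{equation}
Substituting \eqref{eps} gives the upper bound.

Under the assumption in Remark~1(iii), $\Gamma_{QQ'}\le C(mk^{-1}I(Q=Q')+m^2k^{-2})$. The entries of $\Gamma$ sum to $16m^2$, and its trace is at most $C(m+m^2/k)$. Hence $\sum\Gamma_{QQ'}^2\le C(m^2/k+m^4/k^2)$, and the last two terms in \eqref{mse} can be replaced by $(k+m^2)/n^2$. This proves that remark.\medskip

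\noindent{\it Lower bound.} Use the construction with $\omega=0$, so that the signs are independent given $(U,A)$. First take $k=1$, which gives $J=g=1$. Let $\eta=-1/4$, and compare $\theta=1/4$ with $\theta=1/4+t$, where $t:=c\sqrt{m/n}$. The Kullback--Leibler divergence is at most $Ct^2\Ex|V|\le Cc^2$, and each functional in \eqref{func} changes by an amount of order $t$. For small $c$, Pinsker's inequality and Lemmas~\ref{test} and~\ref{adm} give
\begin{equation}\label{par}
R_n(\Phi;m,M)\ge cm/n,\qquad1\le m\le M<n.
\end{equation}

Next take $k:=\ep^{-d}$ with $\ep$ from \eqref{eps}. Then $k^{-4s}\le m\tau(k)/n^2\le2m^2J/n^2$ by \eqref{design}. Put $w:=c_0k^{-2s}$ with $c_0\le1/4$. Prior~0 is the point $\theta=\eta=0$. Under prior~1, the $\theta_j=\pm\sqrt w$ have independent fair signs and $\eta=-\theta$. Condition \eqref{size} holds, and each functional differs between the priors by at least $\lambda Jw\ge cw$.

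Given $U$, the likelihood ratio of the labels and signs on $V$ has second moment under prior~0 equal to
\[
\Ex_{\theta,\theta'}\Big(1+\rho\sum_j\theta_j\theta'_j\Big)^{|V|}\le\cosh(|V|\rho w)^J\le\exp\Big(\frac{|V|^2w^2}{8J}\Big),
\]
where $\theta'$ is an independent copy of $\theta$. With probability at least $0.99$ we have $|V|\le Cn/m$, and then the exponent is at most $Cc_0^2$. For small $c_0$, Lemma~\ref{test} gives $R_n\ge ck^{-4s}=c\ep^{4\alpha}$. Together with \eqref{par}, this proves the theorem.\qed\bigskip

\noindent{\it Proof of Theorem \ref{th2}.} Put
\[
k':=\max\big\{n^{\frac1{2s+1}},\ (r^2/m)^{\frac1{4s+1}}\big\},\qquad
k'':=\max\big\{(n/m)^{\frac1{2s+1-\beta}},\ (r/m)^{\frac2{4s+1-\beta}}\big\},
\]
and $k_*:=\min\{k',k''\}\ge1$. The claimed order is that of $\delta^2:=\max\{m/n,\ k_*^{-4s}\}\le1$.\medskip

\noindent{\it Upper bound.} We estimate the coarse part of $q_{1,1}$ from the whole sample and the fine part from its two ends. Again $\mc B_2$ is used only within each sequence. So the argument also applies to $\int p_X^2$ and $\int p_Y^2$, and hence to $D$.

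Let $k_2:=\delta^{-1/(2s)}\le k_*$. The inequalities $k_2\le k'$ and $k_2\le k''$ give
\[
\tau(k_2)\le2\max\{n\delta,\ r^2\delta^2/m\}.
\]
If $\tau(k_2)\le2n\delta$, put $k_1:=k_2$. Otherwise, as $\tau(1)\le2m\le2n\delta$, choose $k_1\in[1,k_2)$ with $\tau(k_1)=2n\delta$. In the second case we claim that
\begin{equation}\label{fine}
r\ge2,\qquad m\tau(k_2)/r^2\le2\delta^2,\qquad k_1^{-2s}m/r\le\sqrt2\,\delta^2.
\end{equation}
The first two claims follow from $2m<\tau(k_2)\le2r^2\delta^2/m$. For the third, it is then enough to show that $k_1^{-4s}m/\tau(k_2)\le\delta^2$. One of the two terms of $\tau(k_1)$ is at least $n\delta\ge m/\delta$. Accordingly, for $u=1$ or for $u=1-\beta$,
\[
k_1^{u}\ge1/\delta\quad\text{and}\quad\tau(k_2)/m\ge\delta^{-1}(k_2/k_1)^u.
\]
If $u\ge4s$, then $\tau(k_2)/m\ge(k_2/k_1)^{4s}$, which suffices because $k_2^{-4s}=\delta^2$. If $u<4s$, then $k_1^{-4s}\le\delta$ and $m/\tau(k_2)\le\delta$. This proves \eqref{fine}. Now round $k_1,k_2$ up to powers of $2^d$, so that the partitions are nested. This changes only constants.

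For the coarse part, take $N:=\lfloor n/m\rfloor$ consecutive blocks of length $m$, and note that $1/N\le2\delta^2$. Let $H_a$ be the histogram of the $X_i$ in block $a$, at resolution $k_1$. Lemma~\ref{hist} gives $\Ex\|H_a\|^2\le C\tau(k_1)/m\le CN\delta$. Define
\[
\bar H_a:=H_aI(\|H_a\|^2\le N),\qquad\hat p_X:=\frac1N\sum_a\bar H_a,\qquad\bar p_X:=\Ex\bar H_1,
\]
and likewise $\hat p_Y$ and $\bar p_Y$. Then $0\le\bar p_X\le\Pi_{k_1}p_X\le K$, and $\int(\Pi_{k_1}p_X-\bar p_X)=P(\|H_1\|^2>N)\le C\delta$. Therefore
\[
|\ip{\bar p_X}{\bar p_Y}-\ip{\Pi_{k_1}p_X}{\Pi_{k_1}p_Y}|\le C\delta.
\]
The centered elements $F_a:=\bar H_a-\bar p_X$ are independent along odd $a$, and along even $a$. Since $|\ip{F_a}{\bar p_Y}|\le K$, we have $\Ex\ip{\hat p_X-\bar p_X}{\bar p_Y}^2\le C/N$. For independent centered elements of a Hilbert space, expanding the square gives
\[
\Ex\Big\|\sum F_a\Big\|^4\le3\Big(\sum\Ex\|F_a\|^2\Big)^2+\sum\Ex\|F_a\|^4.
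\]
As $\|F_a\|^2\le4N$, we get $\Ex\|\hat p_X-\bar p_X\|^4\le C(\delta^2+\delta/N)\le C\delta^2$. The same bounds hold with $X$ and $Y$ interchanged. Applying the Cauchy--Schwarz inequality to $\ip{\hat p_X-\bar p_X}{\hat p_Y-\bar p_Y}$, we conclude that
\[
\Ex\big(\ip{\hat p_X}{\hat p_Y}-\ip{\Pi_{k_1}p_X}{\Pi_{k_1}p_Y}\big)^2\le C\delta^2.
\]

The fine part is needed only if $k_1<k_2$. Let $H_X$ be the histogram of the first $\lfloor r/2\rfloor$ of the $X_i$, and $H_Y$ that of the last $\lfloor r/2\rfloor$ of the $Y_i$, both at resolution $k_2$. They are independent by $M$-dependence. Put $\Lambda:=\Pi_{k_2}-\Pi_{k_1}$, $F_X:=H_X-\Pi_{k_2}p_X$, and $F_Y:=H_Y-\Pi_{k_2}p_Y$. Then
\[
\ip{\Lambda H_X}{H_Y}-\ip{\Lambda p_X}{p_Y}=\ip{F_X}{\Lambda p_Y}+\ip{\Lambda p_X}{F_Y}+\ip{F_X}{\Lambda F_Y}.
\]
By Lemma~\ref{hist}, used conditionally on $F_Y$ for the last term, the second moment is at most $C(m/r)(k_1^{-2s}+\tau(k_2)/r)$. By \eqref{fine}, this is at most $C\delta^2$. Finally, $|q_{1,1}-\ip{\Pi_{k_2}p_X}{\Pi_{k_2}p_Y}|\le Ck_2^{-2s}\le C\delta$. Hence $\ip{\hat p_X}{\hat p_Y}+\ip{\Lambda H_X}{H_Y}$ has risk at most $C\delta^2$.\medskip

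\noindent{\it Lower bound.} Use the construction with $k:=k_*$. The definition of $k_*$ and \eqref{design} give
\begin{equation}\label{bal}
k^{-2s}\le\frac{\tau(k)}n\le\frac{2mJ}n,\qquad k^{-4s}\le\frac{m\tau(k)}{r^2}\le\frac{2m^2J}{r^2}.
\end{equation}
By \eqref{par}, we need only show that $R_n\ge ck^{-4s}$. If $J$ is below an absolute constant $J_0$, this follows from \eqref{par} and \eqref{bal}. So let $J\ge J_0$, and put
\[
L:=\Big\lceil C_1\Big(\frac n{mJ}+\log(2J)\Big)\Big\rceil\ge3,\qquad w:=c_0k^{-2s},
\]
where $C_1$ is chosen large, and then $c_0$ small. By \eqref{bal} and $J\le4k$, we can ensure that $wL\le1/32$.

Let $Z$ have the law of the $L$-point Gauss quadrature rule for $N(0,1)$. Its moments of order at most $2L-1$ are standard normal. Its atoms are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{L-1}$. So $|Z|\le2\sqrt L$, and $\sqrt w\,|Z|\le1/2$. With independent copies $Z_j,Z'_j$ of $Z$, define
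\begin{align*}
\text{prior 0:}&\quad\theta_j=\eta_j=\sqrt w\,Z_j,\quad\omega=0;\\
\text{prior 1:}&\quad\theta_j=\sqrt w\,Z_j,\quad\eta_j=\sqrt w\,Z'_j,\quad\omega=w.
\end{align*}
If $J_0$ is large, Chebyshev's inequality shows that, with probability at least $0.99$, the averages of $Z_j^2$, $(Z_j')^2$, and $Z_jZ'_j$ are within $1/4$ of $1$, $1$, and $0$. On this event \eqref{size} holds. Moreover, by \eqref{func}, the values of $q_{1,1}$ under the two priors are separated by at least $\lambda Jw/2\ge cw$, and so are those of $D$. By Lemma~\ref{test}, it remains to bound the total variation distance by $1/2$.

Let $E_*$ be the set of pairs $\{(i,X),(i',Y)\}\subset V$ that have a common nonzero label and $|i-i'|>M-b+1$. We claim that, with probability at least $0.97$,
\begin{equation}\label{good}
\text{each label $j\ge1$ occurs at most $L$ times in $V$,}\qquad|E_*|\le\frac{C(r+m)^2}{m^2J}.
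\end{equation}
A pair in $E_*$ has one index among the first $r+2b$ and the other among the last $r+2b$ integers of $[1,n+b-1]$. By \eqref{dens} and Markov's inequality, with probability at least $0.99$ we have $|V|\le Cn/m$ and each of these two ends contains at most $C(r+m)/m$ vertices. Fix such a $U$. The count of one nonzero label is binomial with mean at most $L/e^2$, if $C_1$ is large. So some count exceeds $L$ with probability at most $Je^{-L}\le0.01$. Two given vertices share a nonzero label with probability $J\rho^2\le1/J$, and Markov's inequality now bounds $|E_*|$. This proves the claim.

Fix $(U,A)$ satisfying \eqref{good}. Inside $V$, the set $E$ then consists of all pairs of opposite type with a common nonzero label, except those in $E_*$. Writing $\Ex_0$ and $\Ex_1$ for averages over $(\theta,\eta)$ under the two priors, we have the following identity of laws on $\{-1,1\}^V$:
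\begin{equation}\label{wick}
\Ex_1\mathsf P[E,w,\vartheta]=\Ex_0\mathsf P[E_*,-w,\vartheta].
\end{equation}
The law on the right exists by Lemma~\ref{signs}, since $E_*$ has degrees at most $L$. To prove \eqref{wick}, it suffices to compare the moments \eqref{mom} for all $T\subset V$. These are polynomials of degree at most $L$ in each $Z_j$ and $Z_j'$, so these variables may be replaced by standard normal ones. The mean of a product of centered jointly normal variables is the sum, over all pairings, of the products of covariances. Each averaged moment is therefore a sum over the pairings of $T$, in which a pair $\{u,v\}$ contributes the factor $\Ex\vartheta_u\vartheta_v$ plus its edge weight, if any. On both sides this factor vanishes unless $u$ and $v$ have a common nonzero label. If they do and have the same type, it equals $w$ on both sides. If they have opposite types, it equals $wI(uv\in E)$ on the left and $w-wI(uv\in E_*)$ on the right. These agree, and \eqref{wick} follows.

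By \eqref{wick} and convexity, it is enough to compare $\mathsf P[E_*,-w,\vartheta]$ with the product law having the same means $\vartheta$. The likelihood ratio is
\[
\sum_\mu(-w)^{|\mu|}\prod_{v\in V(\mu)}\chi_v,\qquad\chi_v:=\frac{\sigma_v}{1+\vartheta_v\sigma_v},
\]
where $\mu$ runs over the matchings in $E_*$. Under the product law, the $\chi_v$ are independent with mean $0$ and variance $(1-\vartheta_v^2)^{-1}\le4/3$. Two matchings thus contribute to the second moment only if they cover the same vertices. There are at most $|E_*|^a/a!$ matchings with $a$ edges. As the graph is bipartite, each of them shares its vertex set with at most $a!$ matchings. So the second moment is at most
\[
\sum_{a\ge0}(2w^2|E_*|)^a.
\]
By \eqref{bal} and \eqref{good}, $w^2|E_*|\le Cc_0^2$. For small $c_0$, the conditional total variation distance is therefore at most $1/4$, and the unconditional one is at most $0.28$. Lemma~\ref{test} gives $R_n\ge cw^2$, as required.\qed

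\section*{References}
{\small
\begin{list}{}{\leftmargin=0.2in\itemindent=-0.2in\itemsep=1pt}
\item Bickel, P.J., Ritov, Y.\ (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A 50, 381--393.
\item Birg\'e, L., Massart, P.\ (1995). Estimation of integral functionals of a density. Ann.\ Statist.\ 23, 11--29.
\item Chesneau, C., Kachour, M., Navarro, F.\ (2013). A note on the adaptive estimation of a quadratic functional from dependent observations. \.Istatistik 6, 10--26.
\item Gin\'e, E., Nickl, R.\ (2008). A simple adaptive estimator of the integrated square of a density. Bernoulli 14, 47--61.
\item Heilmann, O.J., Lieb, E.H.\ (1972). Theory of monomer-dimer systems. Comm.\ Math.\ Phys.\ 25, 190--232.
\item Ingster, Yu.I.\ (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. Theory Probab.\ Appl.\ 31, 333--337.
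\item K\"allberg, D., Leonenko, N., Seleznjev, O.\ (2013). Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence. arXiv:1303.1743.
\item K\"allberg, D., Seleznjev, O.\ (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.
\item Laurent, B.\ (1996). Efficient estimation of integral functionals of a density. Ann.\ Statist.\ 24, 659--681.
\item Nyberg, K.\ (1994). Differentially uniform mappings for cryptography. EUROCRYPT '93, Lecture Notes in Comput.\ Sci.\ 765, 55--64.
\item Park, Y., Jung, H.\ (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.
\item Schleimer, S., Wilkerson, D.S., Aiken, A.\ (2003). Winnowing: local algorithms for document fingerprinting. Proc.\ ACM SIGMOD, 76--85.
\item Shearer, J.B.\ (1985). On a problem of Spencer. Combinatorica 5, 241--245.
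\item Tsyawo, E.S.\ (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\item Tsybakov, A.B.\ (2009). Introduction to Nonparametric Estimation. Springer, New York.
\item Wu, Y., Yang, P.\ (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. Ann.\ Statist.\ 48, 1981--2007.
\end{list}}
\end{document}
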